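# RANDOMIZED ALLOCATION WITH REPLICATED COVARIATES: ADAPTING TO AN ARBITRARY REGRESSION PROCEDURE IN A MULTI-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

We consider a $K$-armed bandit problem with covariates in which the current covariate may be replicated, each replicate having a fresh error and being charged its own regret. Mean rewards lie in $[0,1]$ and errors are sub-Gaussian. We construct a rule that takes any regression procedure, uses on average at most $B\le n$ replicates in $n$ rounds, and has expected regret at most an absolute constant times $\sqrt{Kn\,ES_n}+n\sqrt{K/B}$. Here $S_n$ is the accumulated squared error of the procedure on the arms pulled. The rule is told nothing about $S_n$, and no smoothness of the means or distribution of the covariates is assumed. Thus adaptivity in regression carries over to allocation, which is known to be impossible in general without control of the covariates. For two arms and $B$ below a small multiple of $n$, the term $n/\sqrt B$ is of the best possible order, even among rules that place their additional observations at covariates of their own choosing.

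**1. Introduction.** Yang and Zhu (2002) combined nonparametric regression with randomization and proved that the accumulated reward is asymptotically that of the best arm, provided the estimates converge uniformly. Three questions they left open are how to choose the amount of randomization from the data, how to reach the optimal rate without knowing the regularity of the mean rewards, and what can be gained by designing the covariates. We show that a very simple design answers the first two questions for an arbitrary regression procedure.

Optimal rates for known smoothness were found by Rigollet and Zeevi (2010), Perchet and Rigollet (2013) and Hu, Kallus and Mao (2022). Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) converted general regression procedures into allocation rules, but their randomization must be tuned to a known bound on the regression error.

Removing such knowledge has met real obstacles. Under a margin condition, adaptation to smoothness can be impossible [Gur, Momeni and Wager (2022)], and positive results have relied on self-similarity [Qian and Yang (2016), Gur, Momeni and Wager (2022), Ma and Cai (2026)]. Foster, Krishnamurthy and Luo (2020) asked whether one rule can be optimal for each of a nested sequence of finite models, and Marinov and Zimmert (2021) showed that it cannot. General methods for combining rules [Agarwal, Luo, Neyshabur and Schapire (2017), Abbasi-Yadkori, Pacchiano and Phan (2020)] need information about the regret of the best rule in order to preserve its rate.

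A common source of difficulty is that a rule does not observe its own regret. We show that it can measure this regret, up to a constant factor and an additive error, by occasionally repeating a covariate. The cost does not depend on the covariate space or on the complexity of the mean functions. Repetition is natural when a randomized solver can be rerun on the same problem, when a batch of material can be split, or when subjects with the same profile can be recruited.

Our main result, Theorem 1, is the bound in the abstract. With at most $n$ replicates on average, it gives the rate sought in the model selection question whenever the true mean function belongs to one of the models. With $o(n)$ replicates it gives the rate $n^{(\beta+d)/(2\beta+d)}$ over Hölder classes of all orders $\beta>0$ at once. For i.i.d. data, Theorem 2 combines arbitrary allocation rules. Theorems 3 and 4 determine, for two arms, how many replicates adaptation requires. Theorem 3 also adds to what is known without design: the trade-off that Marinov and Zimmert proved for i.i.d. covariates and *proper* rules, which choose a candidate policy before seeing the covariate, holds for all rules.

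Several ingredients are borrowed. The randomization probabilities are those of Abe and Long (1999) and Foster and Rakhlin (2020). Testing at a random precision, selected with probability proportional to that precision, was used by Auer, Gajane and Ortner (2019) to detect changes over time. Our comparisons are open-ended tests in the manner of Robbins (1970). Foster, Krishnamurthy and Luo (2019) exploited the fact that testing a linear model can be cheaper than fitting it, and Mhammedi, Foster and Rakhlin (2024) studied revisiting states in reinforcement learning. Replication is, of course, the classical device for testing lack of fit.

Sections 2 and 3 describe the problem and the strategy, and Section 4 proves the main bound. Sections 5 and 6 give applications. Section 7 studies the number of replicates, and Section 8 concludes. Technical lemmas are in the Appendix.

**2. Problem setup.** There are $K\ge2$ arms, with unknown mean reward functions $f_1,\dots,f_K$ on a measurable space $\mathcal X$. Write $f=(f_1,\dots,f_K)$, $f^*=\max_if_i$ and $\Delta_i=f^*-f_i$. Pulling arm $i$ at covariate $x$ yields $f_i(x)+\varepsilon$.

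In round $j$ a covariate $X_j$ arrives. It may depend on the past in any way. The rule pulls an arm $I_j$ and receives $Y_j$. We call this the *primary play*. Before the next round the rule may pull further arms at the same covariate $X_j$. These plays are the *replicates*. The following condition is in force throughout.

ASSUMPTION A. The functions $f_i$ take values in $[0,1]$. Given everything that precedes it, including the covariate and the arm, each error satisfies $Ee^{s\varepsilon}\le e^{s^2/2}$ for all real $s$.

The regret of the primary plays is
$$G_n=\sum_{j=1}^n\Delta_{I_j}(X_j).$$
Let $M_n$ be the number of replicates in the first $n$ rounds. The *total regret* $G_n^+$ is $G_n$ plus the gaps $\Delta_i(X_j)$ of all these replicates. Replicates do not count toward the horizon, so a rule gains nothing by lingering on easy covariates. In the terminology of Yang and Zhu (2002), a rule is strongly consistent if $1-G_n/\sum_{j\le n}f^*(X_j)\to1$ a.s.

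A *regression procedure* supplies, before round $j$, estimates $\hat f_{i,j}:\mathcal X\to[0,1]$ computed in any way from the past. Its accumulated error is
$$S_n=\sum_{j=1}^n\big(\hat f_{I_j,j}(X_j)-f_{I_j}(X_j)\big)^2 .$$
Only the arms actually pulled enter $S_n$. The letter $C$ denotes an absolute constant that may change from line to line.

**3. Proposed strategy.** The strategy has two parts: a check that occasionally raises an alarm about the arm just played, and a randomization that grows with the number of alarms.

Fix the horizon $n$, a budget $0<B\le n$ and a number $\lambda\ge0$. We take $\lambda=0$ except in Theorem 4. Put $C_0=2^{15}$, let $\eta$ be the smallest integer power of 2 that is at least $\sqrt{C_0(K+\lambda)/B}$, and let $q=1/(n\eta)$. Then $q\le 1/2$ and
$$\sqrt{Kn}\le n\eta\le Cn\sqrt{(K+\lambda)/B}.\tag{1}$$
If $\eta>1$, no checks are made. In that case $G_n^+\le n\le n\eta$, so we may assume $\eta\le1$ when proving a bound that contains the term $n\eta$.

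3.1. *The check.* After the primary play, draw a level $h\in\{1,\frac12,\frac14,\dots,\eta\}$, giving probability $qh$ to level $h$. With the remaining probability, do nothing.

At level $h$, compare $I_j$ with each of the other arms in turn, using replicates. A comparison runs in stages of sizes $r=1,2,4,\dots$. A stage of size $r$ consists of $r$ pairs of pulls, each pair being one pull of the rival and one of $I_j$. The rival is *dismissed* if its average reward in this stage minus that of $I_j$ is less than
$$h\Big(\frac12-8(rh^2)^{-3/4}\Big).$$
The next comparison then begins. The check is allowed
$$T_h=\big\lceil4096\,h^{-2}\big(K+\lambda+\log(h/\eta)\big)\big\rceil$$
pairs in all. If these run out before every rival is dismissed, the check stops and raises an *alarm*. Let $A_j$ be the number of alarms in the first $j$ rounds, with $A_0=0$.

Lemma 1 in Section A.1 shows that, given the past and a primary play with gap $g$,
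$$\frac q4(g-\eta)\le P(\text{alarm})\le q\big(8g+2\eta e^{-\lambda}\big).\tag{2}$$
Thus the observable quantity $n\eta A_n$ measures $G_n$. Since $C_0(K+\lambda)q/\eta\le B/n\le1$ and $nKq\le\sqrt{Kn}$, the same lemma gives
$$EM_n\le B,\qquad EG_n^+\le2EG_n+C\sqrt{Kn}.\tag{3}$$
Both (2) and (3) hold however the primary arms are chosen.

3.2. *The allocation.* Given estimates $\hat f_i$ at the current covariate, let $\hat\imath$ be a maximizer and put $\hat\Delta_i=\hat f_{\hat\imath}-\hat f_i$. For an exploration level $\pi>0$, define
$$p_i=\frac{\pi}{K\pi+\hat\Delta_i}\quad(i\ne\hat\imath),\qquad p_{\hat\imath}=1-\sum_{i\ne\hat\imath}p_i .\tag{4}$$
Round $j$ proceeds as follows.

STEP 1. Observe $X_j$ and compute $\hat f_{i,j}(X_j)$ for all $i$.

STEP 2. Put $N_j=1+A_{j-1}$ and $\pi_j=\eta N_j/(400K)$.

STEP 3. Draw $I_j$ from (4) with $\pi=\pi_j$, and pull it.

STEP 4. Carry out the check, and update the alarm count and the estimates.

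The exploration level is therefore proportional to the regret measured so far. Poor estimates produce alarms, and alarms produce exploration.

**4. Performance of the proposed strategy.**

THEOREM 1. *Let Assumption A hold and let $0<B\le n$. For every regression procedure and every covariate process, the strategy of Section 3 satisfies $EM_n\le B$ and*
$$EG_n^+\le C\Big(\sqrt{Kn\,ES_n}+n\sqrt{K/B}\Big).$$
*Moreover, for each $z>0$, with probability at least $1-4e^{-z}$,*
$$G_n\le C\Big(\sqrt{KnS_n}+(1+z)\,n\sqrt{K/B}\Big).$$

PROOF. The argument applies to any $\lambda\ge0$, and also when fewer than $n$ rounds are played. Let $p_{i,j}$ be the probabilities in Step 3, and put
$$\zeta_j^2=\sum_ip_{i,j}\big(\hat f_{i,j}(X_j)-f_i(X_j)\big)^2,\qquad V=\sum_j\zeta_j^2,\qquad Q=\frac{KV}{n\eta^2}.$$
Let $\alpha_j$ be the probability of an alarm in round $j$, given the past and $X_j$. By (2) and Lemma 2 in Section A.2,
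$$\alpha_j\le q\Big(24K\pi_j+\frac{4\zeta_j^2}{\pi_j}+2\eta\Big).$$

We first bound the number of alarms. For $H=1,2,4,\dots$, let $J_H=\{j:H\le N_j<2H\}$. Membership in $J_H$ is known before the round begins. Since $qn\eta=1$,
$$2\sum_{j\in J_H}\alpha_j\le\frac H4+\frac{3200\,Q}{H}+4 .$$
Apply the first inequality of Lemma 3 in Section A.3 with $z+H/4$ in place of $z$. Outside an event of probability $e^{-z}\sum_He^{-H/4}\le2e^{-z}$, the number of alarms in $J_H$ is, for every $H$, at most
$$\frac H2+\frac{3200\,Q}H+4+z .$$

If $A_n\ge1$, take the largest $H$ with $2H\le1+A_n$. Then $J_H$ contains exactly $H$ alarms. Hence $H\le6400Q/H+8+2z$, which implies $H\le80\sqrt Q+8+2z$. Since $A_n<4H$,
$$A_n\le320\sqrt Q+32+8z .\tag{5}$$
This also holds when $A_n=0$.

We now use the second inequality of Lemma 3 twice. Applied to the alarm indicators, conditioning also on the primary plays, it combines with the lower bound in (2) to give
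$$G_n\le n\eta(1+8A_n+8z).$$
Applied to the summands of $S_n$, it gives $V\le2S_n+2z$. Each statement fails with probability at most $e^{-z}$. Now $n\eta\sqrt Q=\sqrt{KnV}$ and $\sqrt{Kn}\le n\eta$. So (5) yields, with probability at least $1-4e^{-z}$,
$$G_n\le C\big(\sqrt{KnS_n}+(1+z)n\eta\big).$$
Integrating over $z$,
$$EG_n\le C\big(E\sqrt{KnS_n}+n\eta\big).\tag{6}$$
The theorem follows from (1), (3) and Jensen's inequality. □

The horizon need not be known. For $k\ge0$, let block $k$ consist of rounds $2^k,\dots,2^{k+1}-1$. Run the strategy on this block with horizon $2^k$, budget $2^k/(k+1)^2$ and a new alarm count. The regression procedure keeps all its data. Call this the *open-ended strategy*.

COROLLARY 1. *Under Assumption A, the open-ended strategy satisfies*
$$EG_n^+\le C\big(\sqrt{Kn\,ES_{2n}}+\sqrt{Kn}\log(2n)\big).$$
*Almost surely, $M_n/n\to0$ and, for all large $n$,*
$$G_n\le C\big(\sqrt{KnS_{2n}}+\sqrt{Kn}\,\log n\,\log\log n\big).$$
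*In particular, it is strongly consistent if $S_n/n\to0$ and $\liminf n^{-1}\sum_{j\le n}f^*(X_j)>0$ a.s.*

PROOF. Theorem 1 applies to each block conditionally on the earlier ones, and the block containing round $n$ ends before round $2n$. Summing over the blocks gives the first bound. Taking $z=2\log(k+2)$ in block $k$ and using the Borel–Cantelli lemma gives the almost sure bound. If block $k$ uses $m_k$ replicates, then $\sum_k2^{-k}Em_k<\infty$. Hence $2^{-k}m_k\to0$, and so $M_n/n\to0$, almost surely. □

REMARK. Yang and Zhu (2002) require uniform convergence of the estimates of every arm. Corollary 1 needs only convergence in mean square along the arms pulled, and it turns any rate of such convergence into a rate for the reward.

**5. Allocation with mixture estimates.** For some procedures $ES_n$ can be bounded without reference to the allocation. We use the standard device of mixing over nets [see, e.g., Yang and Barron (1999)].

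Take a countable list of functions $g:\mathcal X\to[0,1]^K$, with positive weights $w(g)$ summing to at most 1. Let $(\hat f_{1,j},\dots,\hat f_{K,j})$ be their average with weights proportional to
$$w(g)\exp\Big(-\frac14\sum_{l<j}\big(Y_l-g_{I_l}(X_l)\big)^2\Big).$$
Section A.4 shows that, for any allocation rule and any covariate process,
$$ES_n\le\inf_g\big\{9\log(1/w(g))+3n\|g-f\|_\infty^2\big\}.\tag{7}$$

COROLLARY 2. *Let Assumption A hold, with an arbitrary covariate process.*

(a) *Given finite classes $\mathcal F_1,\mathcal F_2,\dots$ of mean reward functions, there is a rule with $EM_n\le n$ such that, for every $m$ and every $f\in\mathcal F_m$,*
$$EG_n^+\le C\sqrt{Kn\log\big((m+1)|\mathcal F_m|\big)} .$$

(b) *For $\mathcal X=[0,1]^d$ there is a single rule, with $M_n/n\to0$ a.s., such that for every $\beta>0$,*
$$EG_n^+=O\big(n^{(\beta+d)/(2\beta+d)}\big),$$
*uniformly over $f_1,\dots,f_K$ in any fixed Hölder ball of smoothness $\beta$.*

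PROOF. For (a), give each member of $\mathcal F_m$ the weight $1/(m(m+1)|\mathcal F_m|)$, and apply (7) and Theorem 1 with $B=n$.

For (b), define the Hölder condition with the maximum norm on $[0,1]^d$. The balls with a given integer radius and with $\beta$ in a given interval $(k,k+1]$ form a chain under inclusion. Number these chains $m=1,2,\dots$. For a ball $\mathcal F$ of $[0,1]^K$-valued functions, let $H(t,\mathcal F)$ be the logarithm of its $t$-packing number in the supremum norm.

For $m,l,s\ge1$, take the union of the balls in chain $m$ with $H(2^{-l},\mathcal F)\le s$. Every finite subset of this union lies in one ball. So the union has a $2^{-l}$-net of at most $e^s$ functions. Give each of them the weight $2^{-m-l-s}e^{-s}$. By (7), if $f$ belongs to a ball $\mathcal F$ of chain $m$, then for all $l$,
$$ES_n\le C\big(m+l+H(2^{-l},\mathcal F)+n4^{-l}\big).$$
A ball of smoothness $\beta$ has $H(t,\mathcal F)=O(t^{-d/\beta})$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. Taking $2^{-l}$ of order $n^{-\beta/(2\beta+d)}$ gives $ES_n=O(n^{d/(2\beta+d)})$. Now apply Corollary 1. □

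The rate in (b) is the usual minimax rate for known $\beta$ without a margin condition, and no logarithmic factor is lost.

**6. Allocation with other rules and with ordinary regression estimates.** The check can be attached to any allocation rule. In this section we use the customary sampling model.

ASSUMPTION B. Each $X_j$ is drawn from a fixed law $P_X$, independently of the past. The conditional law of a reward given the past depends only on its covariate and arm.

For a rule $\delta$ that uses no replicates, let $\mathcal R_n(\delta)$ be its expected regret when it is run alone for $n$ rounds on the true problem.

THEOREM 2. *Let Assumptions A and B hold and let $0<B\le n$.*

(a) *Given any rules $\delta_1,\delta_2,\dots$ and positive weights with $\sum_kw_k\le1$, there is a rule with $EM_n\le B$ and*
$$EG_n^+\le C\inf_k\frac{\mathcal R_n(\delta_k)+n\sqrt{K/B}}{w_k}.$$

(b) *Given any rules $\delta(R)$, $R>0$, there is a rule with $EM_n\le B$ and the following property. Whenever $\mathcal R_n(\delta(R))\le R$ for all $R\ge R^*$, where $R^*$ is unknown to the rule,*
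$$EG_n^+\le C\big(R^*+n\sqrt{K/B}\big).$$

PROOF. Use the check in every round. By (1) and (3), it suffices to bound $EG_n$. Let $J$ be a set of rounds whose membership is decided before each round begins, and let $G(J)$ and $A(J)$ be its primary regret and number of alarms. Summing (2) gives
$$EG(J)\le n\eta\big(1+4EA(J)\big),\qquad n\eta\,EA(J)\le8EG(J)+2n\eta e^{-\lambda}.\tag{8}$$
Suppose a new copy of a rule $\delta$ makes the primary plays in $J$ and sees only those plays. By Assumption B, it sees an initial part of an ordinary run. Gaps are nonnegative, so $EG(J)\le\mathcal R_n(\delta)$.

(a) Let $A^{(k)}$ count the alarms in the rounds given to $\delta_k$. Before seeing the covariate, give each round to a rule that minimizes $(1+A^{(k)})/w_k$. Considering the round of the last alarm of $\delta_l$, if there is one, shows that the final counts satisfy $A^{(l)}/w_l\le(1+A^{(k)})/w_k$ for all $k$ and $l$. Hence $A_n\le(1+A^{(k)})/w_k$. Apply the first inequality of (8) to all rounds and the second to the rounds of $\delta_k$. This gives
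$$EG_n\le n\eta+\big(12n\eta+32\mathcal R_n(\delta_k)\big)/w_k .$$

(b) In stage $l=0,1,\dots$, run a new copy of $\delta(2^ln\eta)$ until it has collected $40\cdot2^l$ alarms or the horizon is reached. Let $l^*$ be the first $l$ with $2^ln\eta\ge R^*$. Given that a stage $l\ge l^*$ is reached, (8) bounds its expected number of alarms by $10\cdot2^l$. It is therefore completed with probability at most $1/4$. Thus
$$EA_n\le\sum_l40\cdot2^l\,4^{-(l-l^*)_+}\le120\cdot2^{l^*}.$$
Since $2^{l^*}n\eta\le n\eta+2R^*$, the first inequality of (8) completes the proof. □

Part (b) lets us use a regression procedure that has been analyzed only for independent observations. For allocation probabilities $p(i\mid x)$, let $\hat f$ be its $[0,1]^K$-valued estimate from $N$ i.i.d. triples $(X,I,Y)$, with $X\sim P_X$ and $I\sim p(\cdot\mid X)$. Define
$$\rho(N)=\sup_pE\int\sum_ip(i\mid x)\big(\hat f_i(x)-f_i(x)\big)^2P_X(dx),\qquad\Lambda_n=\sum_{m\ge0:\,2^m\le n}2^m\rho(2^m).$$
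This is the risk at the true $f$, measured under the design that produced the data. If $\rho(N)=O(N^{-a})$ with $0<a<1$, then $\Lambda_n=O(n^{1-a})$.

COROLLARY 3. *Under Assumptions A and B, for any such procedure and any $0<B\le n$, there is a rule that does not depend on $\rho$ and satisfies $EM_n\le B$ and*
$$EG_n^+\le C\big(\sqrt{Kn\Lambda_n}+n\sqrt{K/B}\big).$$

PROOF. We use a variant of the rule of Simchi-Levi and Xu (2022) with a fixed $\pi$. In rounds $2^m,\dots,2^{m+1}-1$, allocate by (4) with the estimate computed from the preceding block. Any estimate is used for $m=0$. For an estimate $\hat f$ put
$$e(x)=\max_i\big(|\hat f_i(x)-f_i(x)|-\Delta_i(x)/4\big)_+ .$$
Then $|\max_i\hat f_i-f^*|\le e$, and so
$$\tfrac34\Delta_i-2e\le\hat\Delta_i\le\tfrac54\Delta_i+2e .$$
By (9) in Section A.2, it follows that $\sum_ip_i\Delta_i\le\frac43(K\pi+2e)$.

Let $\hat f'$ be the next estimate and put $\zeta^2=\sum_ip_i(\hat f_i'-f_i)^2$. Using (9) again,
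$$|\hat f_i'-f_i|\le\frac{\zeta}{\sqrt{p_i}}\le\frac{\pi}{16p_i}+\frac{4\zeta^2}\pi\le\frac{\Delta_i}4+\frac e8+\frac{K\pi}{16}+\frac{4\zeta^2}\pi .$$
Write $e_m=E\int e\,dP_X$ for the estimate used in block $m$. Within a block the data are conditionally i.i.d., so $e_0\le1$ and
$$e_{m+1}\le e_m/8+K\pi/16+4\rho(2^m)/\pi .$$
Hence $T=\sum_{2^m\le n}2^me_m$ satisfies $T\le1+T/4+Kn\pi/8+8\Lambda_n/\pi$. The expected regret is at most
$$\tfrac43Kn\pi+\tfrac83T\le4+2Kn\pi+29\Lambda_n/\pi .$$
Let $\delta(R)$ be this rule with $\pi=R/(4Kn)$. Its expected regret is at most $R$ whenever $R\ge16+22\sqrt{Kn\Lambda_n}$. Theorem 2(b) now applies. □

**7. The number of replicates needed.** For the lower bound we allow much more than replication. Between rounds, a rule may make *extra plays* at any covariates it chooses, adaptively and with no charge to its regret.

We adapt an example of Marinov and Zimmert (2021). Let $K=2$, let the $X_j$ be i.i.d. uniform on $\{-1,1\}^d$ with $d\ge2$, and let the rewards be Bernoulli. Arm 1 has mean $1/2$. The mean of arm 2 is
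$$f_2^0(x)=\tfrac12-t\qquad\text{or}\qquad f_2^\theta(x)=\tfrac12-t+2tx_\theta,\quad1\le\theta\le d .$$
Thus either the covariates are irrelevant or exactly one coordinate matters.

THEOREM 3. *Let $B\ge0$ and $R\ge\sqrt n$, and take*
$$t=\frac1{300}\min\Big\{\frac1{\sqrt{B+1}},\ \frac{\log d}R\Big\}.$$
*Suppose that under $f^0$ a rule has $E_0G_n\le R$ and makes at most $B$ extra plays on average. Then*
$$\max\Big\{R,\ \max_{1\le\theta\le d}E_\theta G_n\Big\}\ge\frac{nt}{64}.$$

PROOF. We may assume that $R<nt/64$. Put $L=\log d$, $N=8R/t<n/8$ and $b=8(B+1)$. Let $F$ be the event that there are at most $N$ primary plays of arm 2 and at most $b$ extra plays. By Markov's inequality, $P_0(F)\ge3/4$. Stop the experiment just before any play that would violate either limit. The stopped experiment has bounded length and determines whether $F$ occurs.

Let $Z^\theta$ be the running likelihood ratio of $f^\theta$ to $f^0$ in the stopped experiment, and let $\bar Z=d^{-1}\sum_\theta Z^\theta$. A play of arm 1 leaves $Z^\theta$ unchanged. With $\mu=\frac12-t$, a play of arm 2 at $x$ multiplies it by
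$$1+x_\theta W,\qquad W=\frac{2t(Y-\mu)}{\mu(1-\mu)} .$$
Under $f^0$, $W$ has conditional mean 0 and variance $\kappa=4t^2/(\mu(1-\mu))\le18t^2$. If $k$ counts the plays of arm 2 so far, then $(Z^\theta)^2(1+\kappa)^{-k}$ is a martingale. Hence $E_0(Z^\theta)^2\le e^{\kappa(N+b)}$ at every stopping time.

Whichever arm is chosen, a play at $x$ increases $\bar Z^2$ in conditional mean by at most
$$\kappa\Big(d^{-1}\sum_\theta Z^\theta x_\theta\Big)^2 .$$
For an extra play this is at most $\kappa\bar Z^2$. So if $m$ counts the extra plays so far, $U=\bar Z^2(1+\kappa)^{-m}$ does not increase in conditional mean at an extra play.

For a primary play, the coordinates of $X_j$ are independent signs that are independent of the current ratios. The expected increase of $U$ is then at most
$$\kappa d^{-2}\sum_\theta E_0(Z^\theta)^2\le\kappa e^{\kappa(N+b)}/d .$$
This holds even though the arm is chosen after $X_j$ is seen, because the preceding bound does not involve the arm. At the end of the experiment, therefore,
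$$E_0\bar Z^2\le e^{\kappa b}\big(1+n\kappa\,e^{\kappa(N+b)}/d\big).$$

By the choice of $t$ we have $\kappa b\le0.0016$ and $\kappa N\le144tR\le L/2$. Since $R^2\ge n$, also $n\kappa\le0.0002L^2$. As $L^2e^{-L/2}\le3$, we obtain $E_0\bar Z^2\le1.01$. The total variation distance between $P_0$ and the average of the $P_\theta$, in the stopped experiment, is thus at most $\frac12\sqrt{0.01}=0.05$. So $P_\theta(F)\ge0.7$ for some $\theta$.

Let $D$ be the number of rounds with $X_{j,\theta}=1$. On $F$ we have $G_n\ge t(D-N)$ under $f^\theta$, and $E_\theta(D\,1_F)\ge n/2-0.3n$. Therefore $E_\theta G_n\ge t(0.2n-n/8)\ge nt/64$. □

With $B=0$, Theorem 3 gives the trade-off between $R$ and $\min\{n,\,n(\log d)/R\}$ for every rule in the ordinary bandit problem. For general $B$, it shows that the dependence on the budget in Theorem 1 is sharp.

COROLLARY 4. *For every $C_1\ge1$ there is $c>0$ with the following property. If $1\le B\le cn$, there are a family of two-armed problems and a regression procedure such that any rule that makes at most $B$ extra plays on average and satisfies*
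$$EG_n\le C_1\sqrt{n(1+ES_n)}+\psi$$
*throughout the family has $\psi\ge cn/\sqrt B$.*

PROOF. Put $\Gamma=n/\sqrt B$ and $c_1=1/(19200\sqrt2)$. Choose $0<\gamma<c_1$ with $7C_1\sqrt\gamma\le c_1/2$, and let $R=\gamma\Gamma$. If $c$ is small, then $R\ge6C_1\sqrt n$ and $\gamma n/B\ge1$. We can then choose $d$ with $\gamma n/B\le\log d\le2\gamma n/B$. In Theorem 3, these choices give $nt/64\ge c_1\Gamma>R$.

Use the mixture procedure with weight $1/2$ on $f^0$ and $1/(2d)$ on each $f^\theta$. By (7), $1+E_0S_n\le9$ and $1+E_\theta S_n\le19\log d$. If $\psi\le R/2$, then $E_0G_n\le R$, while
$$E_\theta G_n\le7C_1\sqrt\gamma\,\Gamma+R/2<c_1\Gamma$$
for all $\theta$. This contradicts Theorem 3. Hence $\psi>\gamma\Gamma/2$. □

The other branch of the minimum in Theorem 3 can be attained as well.

THEOREM 4. *Let Assumption A hold, let $0<B\le n$ and let $R\ge\sqrt{Kn}$. For any regression procedure there is a rule with $EM_n\le B$ such that, for every covariate process,*
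$$EG_n^+\le C\left(R+\sqrt{Kn\,ES_n}+\min\left\{n\sqrt{\frac{K+\log(n/B)}B},\ \frac{Kn\,ES_n}R\right\}\right).$$

PROOF. Use the check with $\lambda=\log(n/B)$. Up to and including the round of the first alarm, allocate by (4) with $\pi=R/(Kn)$. Afterward use Steps 1–4 with a new alarm count. Let $G'$ and $G''$ be the primary regrets of the two phases.

Lemma 2 gives $EG'\le3R+Kn\,ES_n/(2R)$. If $\eta>1$, there is no second phase and $G'\le n\eta$, which proves the claim. Otherwise, let $a$ be the probability that an alarm occurs. The first phase contains at most one alarm, so (8), which rests only on (2), gives
$$EG'\le5n\eta,\qquad n\eta\,a\le8EG'+2n\eta e^{-\lambda}.$$
Applying (6) conditionally at the first alarm gives $EG''\le C(\sqrt{Kn\,ES_n}+n\eta\,a)$. Finally,
$$n\eta e^{-\lambda}\le C\sqrt{(K+\lambda)B}\le C\sqrt{Kn}\le CR .$$
Combining these bounds with (1) and (3) completes the proof. □

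REMARK. Let $K=2$ and $L=n^a$ with $0<a<1$. Suppose we want regret $O(\sqrt n)$ at one given function and $O(\sqrt{nL})$ on a given class of at most $e^L$ functions. By Theorem 4 and (7), order $(n/L)\log L$ replicates suffice for every such class. By Theorem 3, order $n/L$ extra plays are necessary for some classes, wherever these plays are placed.

**8. Conclusions.** When a covariate can be repeated with fresh errors, a rule can measure its own regret by counting alarms. Exploring in proportion to this count turns any regression procedure into an allocation rule whose regret reflects the accuracy that the procedure actually achieves. The only additional term is $n\sqrt{K/B}$. For two arms and budgets below a small multiple of $n$, no other design of the covariates improves the order of this term in the worst case.

The results have limits. The upper bounds need exact replicates, and Theorem 3 shows that some control of the covariates is indispensable at this level of generality. They do not go below $\sqrt{Kn}$, so they do not capture the fastest rates available under margin conditions. The numerical constants were chosen to simplify the proofs. It remains to determine the dependence on $K$ in the lower bound, whether the logarithm in Theorem 4 is needed, and how much is lost when subjects can be matched only approximately.

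## APPENDIX

**A.1. Properties of the check.**

LEMMA 1. *Let $\eta\le1$. Condition on the past, including a primary play of arm $I$ at covariate $x$, and put $g=\Delta_I(x)$ and $b=C_0(K+\lambda)q/\eta$. Then (2) holds. The expected number of replicates in the round is at most $b$, and their expected regret is at most $bg+CKq$.*

PROOF. Fix a level $h$, and first consider one comparison with no limit on its length. Let $a=f_i(x)-f_I(x)$ be the advantage of the rival $i$, so that $a\le g$. For a stage of size $r$, put $u=rh^2$ and let $\bar D$ be the observed difference of averages. Its error is a signed sum of $2r$ errors, divided by $r$. By Assumption A, for $y\ge0$ each of the events $\bar D-a\ge hy$ and $\bar D-a\le-hy$ has conditional probability at most $\exp(-uy^2/4)$.

*A rival with $a\ge h$.* The probability of dismissal in a given stage is at most
$$\exp\Big(-\frac u4\big(\tfrac12+8u^{-3/4}\big)^2\Big)\le\exp\Big(-\frac u{16}-\frac{16}{\sqrt u}\Big).$$
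The values of $u$ are distinct powers of 2. The terms with $u\ge32$ sum to at most $e^{-2}+e^{-4}+e^{-8}+\cdots<0.16$. Those with $u\le16$ sum to at most $\sum_{l\ge0}e^{-4-l}<0.03$. So the probability that this rival is ever dismissed is below $1/2$.

*A rival with $a\le h/4$.* Put $v=\frac12-a/h$, which lies in $[\frac14,2/h]$, and $u_0=(16/v)^{4/3}\ge h^2$. To survive a stage with $u\ge u_0$, the rival needs $\bar D-a\ge hv/2$. This has probability at most $\exp(-uv^2/16)$.

Let $\tau$ be the number of pairs used until dismissal. For $y\ge u_0$ there is a stage with $y\le u<2y$, and it ends after fewer than $4y/h^2$ pairs. Thus $P(h^2\tau\ge4y)\le\exp(-yv^2/16)$. If $\xi$ is a standard exponential variable, $h^2\tau$ is therefore stochastically no larger than
$$4u_0+64v^{-2}\xi\le1024(1+\xi).$$
Consequently
$$E\tau\le Ch^{-2}v^{-4/3},\qquad E\exp(h^2\tau/2048)\le2e^{1/2}\le e^2 .$$
These bounds hold conditionally on all earlier comparisons.

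*The probability of an alarm.* If $g\ge h$, the best arm is a rival with $a\ge h$, so an alarm has probability at least $1/2$. If $g\ge\eta$, some level satisfies $g/2<h\le g$. This proves the lower bound in (2), which is trivial for $g<\eta$.

If $g\le h/4$, all rivals have $a\le h/4$. By Markov's inequality, the probability of an alarm at level $h$ is then at most
$$\exp\big(2K-h^2T_h/2048\big)\le e^{-\lambda}(\eta/h)^2 .$$
The levels $h<4g$ have total probability at most $8qg$. The other levels contribute at most $qe^{-\lambda}\sum_h\eta^2/h\le2q\eta e^{-\lambda}$. This proves the upper bound in (2).

*The cost.* Writing $h=2^l\eta$, the expected number of replicates is at most
$$\sum_h2qhT_h\le\frac{8194\,q}\eta\sum_{l\ge0}2^{-l}(K+\lambda+l\log2)\le b .$$
A pair of pulls has regret $\Delta_I(x)+\Delta_i(x)=2g-a$. The terms $2g$ contribute at most $bg$ in expectation. The term $-a$ is positive only when $a<0$, and then $v=\frac12+|a|/h$. Such a rival contributes at most
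$$\sum_hqh|a|\,E\tau\le Cq\sum_h\frac{|a|}h\Big(\frac12+\frac{|a|}h\Big)^{-4/3}\le Cq\sum_h\min\Big\{\frac{|a|}h,\Big(\frac h{|a|}\Big)^{1/3}\Big\}\le Cq ,$$
because $h$ runs over powers of 2. Summing over the rivals completes the proof. □

**A.2. An inequality for the randomization.** In (4), $p_i\le1/K$ for $i\ne\hat\imath$, and so $p_{\hat\imath}\ge1/K$. It follows that
$$\sum_ip_i\hat\Delta_i\le K\pi,\qquad\pi/p_i\le K\pi+\hat\Delta_i\quad\text{for all }i.\tag{9}$$
Apart from constants, the next lemma is due to Foster and Rakhlin (2020).

LEMMA 2. *At any covariate, with $\zeta^2=\sum_ip_i(\hat f_i-f_i)^2$,*
$$\sum_ip_i\Delta_i\le3K\pi+\frac{\zeta^2}{2\pi}.$$

PROOF. If $k$ is a best arm, then
$$\sum_ip_i\Delta_i=\sum_ip_i\hat\Delta_i+\sum_ip_i(\hat f_i-f_i)+(f_k-\hat f_k)-\hat\Delta_k .$$
The first sum is at most $K\pi$. The second is at most $\zeta\le\pi+\zeta^2/(4\pi)$. Also
$$f_k-\hat f_k\le\frac\zeta{\sqrt{p_k}}\le\frac\pi{p_k}+\frac{\zeta^2}{4\pi}\le K\pi+\hat\Delta_k+\frac{\zeta^2}{4\pi}.$$
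Adding these bounds proves the lemma. □

**A.3. An inequality for adapted sums.**

LEMMA 3. *Let $\xi_1,\dots,\xi_n$ take values in $[0,1]$ and be adapted to a filtration $(\mathcal H_j)$, and put $m_j=E(\xi_j\mid\mathcal H_{j-1})$. For $z>0$, each of the inequalities*
$$\sum_j\xi_j\le2\sum_jm_j+z,\qquad\sum_jm_j\le2\sum_j\xi_j+2z$$
*fails with probability at most $e^{-z}$.*

PROOF. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_j(\xi_j-2m_j)$ and $\exp\sum_j(m_j/2-\xi_j)$ have expectation at most 1. Apply Markov's inequality. □

**A.4. The error of the mixture estimate.** We prove (7). Put $a_j(g)=g_{I_j}(X_j)-f_{I_j}(X_j)$, let $\varepsilon_j$ be the error of the $j$th primary play, and define
$$W_j=\sum_gw(g)\exp\Big(-\frac14\sum_{l\le j}\big(a_l(g)^2-2\varepsilon_la_l(g)\big)\Big).$$
The mixture weights $w_j(g)$ in round $j$ are the terms of $W_{j-1}$, normalized. Condition on the past, $X_j$ and $I_j$. By Assumption A, the inequality $e^{-a^2/8}\le1-a^2/9$ for $|a|\le1$, and Jensen's inequality, the conditional mean of $W_j/W_{j-1}$ is at most
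$$\sum_gw_j(g)e^{-a_j(g)^2/8}\le1-\frac19\big(\hat f_{I_j,j}(X_j)-f_{I_j}(X_j)\big)^2 .$$
Since $\log y\le y-1$ and $W_0\le1$, it follows that $E\log W_n\le-ES_n/9$. Keeping a single term of $W_n$ gives
$$E\log W_n\ge\log w(g)-n\|g-f\|_\infty^2/4 .$$
These two inequalities imply (7).
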